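\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\Var}{\operatorname{Var}}

\title{Worst-Case Oscillations of Gossip Localization over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When nodes estimate their positions by pairwise gossip from fixed, inconsistent relative measurements, their estimates oscillate forever around the least-squares solution. We ask which network makes large oscillations most likely. Let edges be drawn independently from any fixed distribution, let the gain be $\gamma\le1/2$, and let $\rho$ be the largest least-squares residual. We prove that the supremum, over all networks, of the steady-state probability that a given node errs by $t\rho$ is $\exp(-(\pi/4+o(1))t^2/\gamma)$ as $t\to\infty$. For linear statistics of unit Euclidean norm, the supremum is instead $\exp(-(\kappa+o(1))t^{4/3}/\gamma)$, with an explicit constant $\kappa\approx0.863$. Long rings attain both rates. We also give non-asymptotic bounds which involve neither the size nor the spectral gap of the network. For $1/2<\gamma<1$ we obtain the same exponents, but not the exact constants.
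\end{abstract}

\section{Introduction}

A randomized network algorithm can be correct on average and yet never settle. Ravazzi, Frasca, Tempo, and Ishii~\cite{RFTI} studied a class of affine dynamics with this behavior, whose first example is localization from relative measurements. At each step, the endpoints of a random edge adjust their estimates towards the difference measured on that edge. The estimates converge in distribution, and their time-averages converge to the least-squares solution. These facts do not say how far from that solution a node may be at a given instant.

In this work, we ask how large the oscillations can be when the network is chosen adversarially. The adversary selects the graph, the activation probabilities, and the measurements, and errors are expressed in units of the largest residual. The answer is governed by one event: a single link of a long ring stays silent for a long time, and the inconsistency of the measurements piles up at its two ends. For gains up to $1/2$, we show that no network does worse, to leading exponential order. As a consequence, the error of each node is sub-Gaussian uniformly over all networks. The error vector is not, since its worst one-dimensional projections have tail exponent exactly $4/3$.

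A first body of related work regards the algorithm as a randomized Kaczmarz method, or as stochastic gradient descent. The classical bounds on the limiting error~\cite{Needell,ZF} deteriorate with the spectral gap. The steady-state covariance can be bounded without the gap~\cite{Jain}, and Proposition~\ref{prop:basic} below is a result of that kind. Regarding tails, Durmus \emph{et al.}~\cite{Durmus} treat linear stochastic approximation with gains that are small in terms of the mean dynamics. Merad and Ga\"iffas~\cite{MG} obtain sub-Gaussian invariant laws. Their constants depend on strong convexity, which here is the spectral gap, and they require gradient noise that is sub-Gaussian uniformly in the state. The concentration inequalities for the Kaczmarz method in~\cite{Anderson} concern consistent problems. We are not aware of earlier results that give network-independent Gaussian tails for this algorithm, or that determine its worst-case tails.

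A second body of work, closer in spirit, concerns pairwise averaging on arbitrary graphs. Sauerwald and Sun~\cite{SS} prove graph-independent Gaussian bounds on the errors due to randomized rounding. Elboim, Peres, and Peretz~\cite{EPP} prove concentration for averaging with i.i.d.\ initial values, tight on cycles up to the constant in the exponent. In both settings the perturbations remain random and centered once the edge sequence is fixed. In ours, the edge sequence is the only randomness, and it determines both the perturbations and their propagation. The exponent $4/3$ shows that this dependence changes the answer.

Our proof borrows several ideas. The backward process is classical~\cite{DF} and is used in~\cite{RFTI}. The dual averaging process appears in~\cite{AL}, and an exponential supermartingale for it in~\cite{EPP}. Deterministic, graph-independent bounds on how averaging spreads mass are given in~\cite{Tea}, and one of our potentials is a variant of the total $s$-energy~\cite{Chazelle}. Comparing with a one-dimensional problem through rearrangements goes back to Talenti~\cite{Talenti}. Our contribution is a supermartingale which combines rearrangements with the normal equations, and which is accurate enough to give exact constants.

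\subsection{Paper outline}
Section~\ref{sec:model} introduces the dynamics and its first two moments. Section~\ref{sec:main} states a comparison theorem and derives from it the uniform bounds, the exact rates, and the size of the largest oscillation. Section~\ref{sec:end} lists what remains open. The Appendices contain the proof of the comparison theorem, the bounds on its two potentials, and the analysis of the ring.

\subsection{Notation and preliminaries}
The standard basis vectors are $\be_i$, and $\1$ is the vector of ones. For a vector $v$, we denote by $v^+_{[1]}\ge v^+_{[2]}\ge\cdots$ and $v^-_{[1]}\ge v^-_{[2]}\ge\cdots$ the sorted numbers $\max\{v_i,0\}$ and $\max\{-v_i,0\}$, respectively. We write $\erf(z)=\frac2{\sqrt\pi}\int_0^z\exp(-s^2)\,ds$ and $\erfc=1-\erf$. The latter function is decreasing and convex on $[0,\infty)$. Given $p\in[1,2]$, we let $q\in[2,\infty]$ be its conjugate exponent and set
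$$\beta=\frac{2p}{2p-1}\in[4/3,2].$$

\section{Gossip localization over networks}\label{sec:model}

A \emph{network} consists of a finite, weakly connected oriented graph $(\V,\E)$ with $n\ge3$ nodes, positive probabilities $(w_e)_{e\in\E}$ summing to one, and measurements $b\in\R^\E$. For $e=(i,j)$, let $a_e=\be_i-\be_j$. Given a gain $\gamma\in(0,1)$ and i.i.d.\ edges $\theta(k)$ with law $w$, the estimates evolve from $x(0)=0$ according to
\begin{equation}\label{eq:dyn}
x(k+1)=x(k)+\gamma\big(b_{\theta(k)}-a_{\theta(k)}^\top x(k)\big)a_{\theta(k)}.
\end{equation}
For uniform $w$, these are the raw estimates of~\cite[Section~III-A]{RFTI}. The choice $\gamma=1/2$ fits the selected measurement exactly.

Let $x^\star$ minimize $\sum_ew_e(b_e-a_e^\top z)^2$ subject to $\1^\top z=0$, and define
$$r_e=b_e-a_e^\top x^\star,\qquad \rho=\max_e|r_e|.$$
We always assume $\rho>0$, since otherwise there are no persistent oscillations. The normal equations read
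\begin{equation}\label{eq:normal}
\sum_{e\in\E}w_er_ea_e=0.
\end{equation}
The matrices $Q_e=I-\gamma a_ea_e^\top$ are symmetric and doubly stochastic, and
\begin{equation}\label{eq:energy}
\|v\|_2^2-\|Q_ev\|_2^2=2\gamma(1-\gamma)(a_e^\top v)^2.
\end{equation}
We study the oscillations through the backward process
$$y(k)=\gamma\sum_{\ell=0}^{k-1}r_{\theta(\ell)}Q_{\theta(0)}\cdots Q_{\theta(\ell-1)}a_{\theta(\ell)}.$$
To $v\in\R^\V$ we associate the \emph{dual process} $v(0)=v$, $v(\ell+1)=Q_{\theta(\ell)}v(\ell)$, so that
\begin{equation}\label{eq:dual}
v^\top y(k)=\gamma\sum_{\ell=0}^{k-1}r_{\theta(\ell)}\,a_{\theta(\ell)}^\top v(\ell).
\end{equation}
The next facts are essentially known~\cite{RFTI,Jain}. We prove them because the argument is used again later.

\begin{proposition}[Steady state and variance]\label{prop:basic}
Let $\lambda_G$ be the smallest nonzero eigenvalue of $\sum_ew_ea_ea_e^\top$, and let $\sigma^2=\gamma\rho^2/(2(1-\gamma))$.
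\begin{enumerate}
\item The error $x(k)-x^\star$ is the sum of a vector distributed as $y(k)$ and a transient whose mean squared norm is at most $(1-2\gamma(1-\gamma)\lambda_G)^k\|x^\star\|_2^2$.
\item The process $y(k)$ converges almost surely and in mean square to a centered vector $y_\infty$. Hence $x(k)$ converges in distribution to $x^\star+y_\infty$.
\item For every $v$, $\Var(v^\top y_\infty)\le\sigma^2\|v\|_2^2$. Equality holds if $\1^\top v=0$ and $|r_e|=\rho$ for all $e$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
We have $x(k+1)-x^\star=Q_{\theta(k)}(x(k)-x^\star)+\gamma r_{\theta(k)}a_{\theta(k)}$. Iterating gives the transient $-Q_{\theta(k-1)}\cdots Q_{\theta(0)}x^\star$, plus a sum which becomes $y(k)$ when the order of the edges is reversed. Averaging~\eqref{eq:energy} over $e$ bounds the transient. It also shows that $v(\ell)\to0$ in mean square if $\1^\top v=0$.

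By~\eqref{eq:normal}, the sum~\eqref{eq:dual} is a martingale. By~\eqref{eq:energy}, its squared increments add up to at most $\sigma^2(\|v\|_2^2-\|v(k)\|_2^2)$, with equality if $|r_e|=\rho$ for all $e$. The remaining claims follow from martingale convergence.
\end{IEEEproof}

Burkholder's inequality~\cite{Burkholder}, applied to this martingale, yields only exponential tails. To go further, we use the fact that each $Q_e$ moves mass between two nodes.

\section{Worst-case oscillations over networks}\label{sec:main}

We first compare an arbitrary network with a one-dimensional heat flow, and then draw three consequences. To treat all gains together, we set
$$\mu=\min\{\gamma,1-\gamma\},\qquad \bar\rho=\gamma\rho/\mu.$$
Thus $\mu=\gamma$ and $\bar\rho=\rho$ whenever $\gamma\le1/2$.

For $\tau>0$ and $z\in\R$, let
\begin{equation}\label{eq:profile}
\zeta_\tau(z)=\int_{|z|}^\infty\erfc\Big(\frac{s}{2\sqrt\tau}\Big)ds=\int_0^\tau\frac{\exp(-z^2/(4s))}{\sqrt{\pi s}}\,ds.
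\end{equation}
The two integrals agree because they have the same $\tau$-derivative and vanish as $\tau\to0$. For $z\ge0$, this is the temperature of a half-line that has received a unit heat flux at its endpoint for a time $\tau$. Our first potential pairs this profile with the sorted entries of $v$:
$$\Phi_\tau(v)=\sum_{m=1}^nh_m(\tau)\big(v^+_{[m]}+v^-_{[m]}\big),\qquad h_m(\tau)=\int_{m-1}^m\zeta_\tau(z)\,dz.$$
The second potential absorbs lower-order terms. With $\varphi(s)=\min\{s,s^2\}$, it is
$$\Psi(v)=\sup\sum_{\ell}\varphi\big(\mu\,|a_{e_\ell}^\top Q_{e_{\ell-1}}\cdots Q_{e_0}v|\big),$$
where the supremum is over all finite sequences of edges $e_0,e_1,\dots$

\begin{theorem}[Comparison with the half-line]\label{thm:comp}
Consider any network and any $\gamma\in(0,1)$. Let $\varepsilon\in(0,1)$, let $K=1+\log(1/\varepsilon)$, and let $T$ be exponentially distributed with mean $\mu/(1-\varepsilon)$. If $y$ is $y_\infty$ or any $y(k)$, then for all $v\in\R^\V$
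$$\Exp\big[\exp(v^\top y/\bar\rho)\big]\le\exp(K\Psi(v))\;\Exp\big[\exp\Phi_T(v)\big].$$
\end{theorem}

The proof is given in Appendix~\ref{app:comp}. The variable $T$ plays the role of the rescaled time since a given link of a ring was last used. To apply the theorem, we define
$$c_p=\|\zeta_1\|_{L^q(\R)},\qquad\kappa_p=c_p^{-\beta}.$$
From the second integral in~\eqref{eq:profile} and the convolution rule for Gaussian densities,
$$c_1=\frac2{\sqrt\pi},\qquad c_2^2=\frac2{\sqrt\pi}\int_0^1\!\!\int_0^1\frac{ds\,ds'}{\sqrt{s+s'}}=\frac{16(\sqrt2-1)}{3\sqrt\pi}.$$
Therefore
$$\kappa_1=\frac\pi4,\qquad\kappa_2=\Big(\frac{3\sqrt\pi}{16(\sqrt2-1)}\Big)^{2/3}\approx0.863.$$
The following estimates are proved in Appendix~\ref{app:pot}.

\begin{lemma}[Size of the potentials]\label{lem:pot}
For all $p\in[1,2]$, $\tau>0$, and $v\in\R^\V$,
$$\Phi_\tau(v)\le c_p\tau^{1/\beta}\|v\|_p,\qquad\mu\Psi(v)\le\min\big\{\|\mu v\|_2^2,\;12\|\mu v\|_1^{3/2}\big\}.$$
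\end{lemma}

\subsection{Tail bounds valid on every network}

\begin{theorem}[Uniform tail bounds]\label{thm:unif}
Consider any network and any $\gamma\in(0,1)$. If $y$ is $y_\infty$ or any $y(k)$, then for all $t>0$
\begin{align}
\Prob(v^\top y\ge t\bar\rho)&\le2\exp\Big(-\frac{t^2}{12\mu}\Big)&&\text{if }\|v\|_1\le1,\label{eq:l1}\\
\Prob(v^\top y\ge t\bar\rho)&\le2\exp\Big(-\frac{\min\{t^2,t^{4/3}\}}{9\mu}\Big)&&\text{if }\|v\|_2\le1.\label{eq:l2}
\end{align}
\end{theorem}
\begin{IEEEproof}
We apply Theorem~\ref{thm:comp} to $\lambda v$, with $\lambda>0$ and $\varepsilon=1/2$. Then $K<1.7$ and $\Exp[\exp(T/(4\mu))]=2$. In both cases, $\Psi(\lambda v)\le\mu\lambda^2$.

If $\|v\|_1\le1$, then $\Phi_T(\lambda v)\le\lambda c_1\sqrt T\le T/(4\mu)+c_1^2\mu\lambda^2$. Since $K+c_1^2<3$, Markov's inequality bounds the probability by $2\exp(-\lambda t+3\mu\lambda^2)$. The choice $\lambda=t/(6\mu)$ gives~\eqref{eq:l1}.

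If $\|v\|_2\le1$, then Young's inequality gives
$$\Phi_T(\lambda v)\le\lambda c_2T^{3/4}\le\frac T{4\mu}+\frac{27}4c_2^4\mu^3\lambda^4\le\frac T{4\mu}+11\mu^3\lambda^4.$$
The probability is thus at most $2\exp(-\lambda t+1.7\mu\lambda^2+11\mu^3\lambda^4)$. For $\lambda=\min\{t,t^{1/3}\}/(5\mu)$, the exponent is at most $-(1-0.34-0.088)\lambda t$, which gives~\eqref{eq:l2}.
\end{IEEEproof}

\begin{remark}[Accuracy without time-averaging]
Let $\gamma\le1/2$. By~\eqref{eq:l1}, $\|y_\infty\|_\infty\le\rho\sqrt{12\gamma\log(4n/\delta)}$ with probability at least $1-\delta$. Suppose that $w$ is uniform and that the measurement errors are independent centered Gaussians of variance $\varsigma^2$. Then $r$ is an orthogonal projection of these errors, so $\rho\le\varsigma\sqrt{2\log(2|\E|/\delta)}$ with probability at least $1-\delta$. Hence, on every simple graph, all steady-state estimates are within $O(\varsigma\sqrt\gamma\log(n/\delta))$ of $x^\star$ with probability at least $1-2\delta$.
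\end{remark}

\subsection{Exact worst-case tails}

We now determine the behavior of
$$U_p(t,\gamma)=\sup\Prob(v^\top y_\infty\ge t\rho),$$
where the supremum is over all networks, of any size, and all $v$ with $\|v\|_p\le1$.

The \emph{ring} $\mathcal R_n$ has edges $(1,2),\dots,(n-1,n),(n,1)$, uniform probabilities, and $b_e=1$ for all $e$. Since $\sum_ea_e=0$, it has $x^\star=0$ and $r_e=\rho=1$. The next result, proved in Appendix~\ref{app:ring}, describes the effect of a silent link. Recall that, in the backward process, the first edges represent the most recent updates.

\begin{lemma}[Ring with a silent link]\label{lem:ring}
On $\mathcal R_n$, let $B$ be the event that $\theta(\ell)\ne(n,1)$ for $0\le\ell<k$. Set $\tau=\gamma k/(n-1)$ and $\bar y=\Exp[y_\infty\mid B]$. Then:
\begin{enumerate}
\item $\Prob(B)\ge\exp(-\tau/\gamma)$;
\item $\Var(v^\top y_\infty\mid B)\le\sigma^2\|v\|_2^2$ for every $v$;
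\item $\bar y_1=-\bar y_n=\|\bar y\|_\infty$;
\item for $p\in[1,2]$, $\liminf\tau^{-1/\beta}\|\bar y\|_q\ge c_p$ along any sequence of triples $(n,k,\gamma)$ with $\tau\to\infty$ and $\tau/n^2\to0$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Rings are asymptotically extremal]\label{thm:sharp}
Let $p\in[1,2]$. Uniformly in $\gamma\in(0,1/2]$,
$$\lim_{t\to\infty}\frac{-\gamma\log U_p(t,\gamma)}{t^{2p/(2p-1)}}=\kappa_p.$$
The limit is unchanged if the supremum is restricted to the rings $\mathcal R_n$. For $p=1$, it may be further restricted to $v=\be_1$, or to $v=(\be_1-\be_n)/2$.

For fixed $\gamma\in(1/2,1)$, the lower and upper limits of the same ratio lie between $\big(\frac{1-\gamma}\gamma\big)^{\beta-1}\kappa_p$ and $\kappa_p$.
\end{theorem}
\begin{IEEEproof}
We start with the upper bound on $U_p$. Let $\|v\|_p\le1$ and $t>2$, and choose
$$\varepsilon=\frac1t,\qquad\tau_0=\kappa_pt^\beta,\qquad\lambda=\frac{(1-2\varepsilon)\beta\tau_0}{\mu t}.$$
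The function $\tau\mapsto c_p\tau^{1/\beta}$ is concave and equals $t$ at $\tau_0$. Bounding it by its tangent at $\tau_0$ and using Lemma~\ref{lem:pot}, we get
$$\Phi_T(\lambda v)-\lambda t\le(1-2\varepsilon)(T-\tau_0)/\mu.$$
Moreover, $\Exp[\exp((1-2\varepsilon)T/\mu)]=(1-\varepsilon)/\varepsilon\le t$. Theorem~\ref{thm:comp} and Markov's inequality then yield
\begin{equation}\label{eq:upper}
\mu\log\Prob(v^\top y_\infty\ge t\bar\rho)\le-(1-2/t)\kappa_pt^\beta+\log t+(1+\log t)\,\mu\Psi(\lambda v).
\end{equation}
Note that $\mu\lambda\le2\kappa_pt^{\beta-1}$. If $p>1$, Lemma~\ref{lem:pot} gives $\mu\Psi(\lambda v)\le(\mu\lambda)^2=O(t^{2\beta-2})$, and $2\beta-2<\beta$. If $p=1$, it gives $\mu\Psi(\lambda v)=O(t^{3/2})$, while $\beta=2$. In both cases the right side of~\eqref{eq:upper} is $-(\kappa_p+o(1))t^\beta$, uniformly in the network, in $v$, and in $\gamma$. This is the required bound for $\gamma\le1/2$. For $\gamma>1/2$, we replace $t$ by $\mu t/\gamma$.

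For the lower bound, fix $\delta>0$ and consider $\mathcal R_n$ with $n=\lceil t^\beta\rceil+2$. Let $k$ be the smallest integer for which $\tau\ge(1+\delta)\kappa_pt^\beta$. Choose $v$ with $\|v\|_p=1$ and $v^\top\bar y=\|\bar y\|_q$. For $p=1$, both vectors in the statement qualify. By Lemma~\ref{lem:ring}, conditionally on $B$, the variable $v^\top y_\infty$ has mean at least $((1+\delta)^{1/\beta}-o(1))t$ and variance at most $\sigma^2$. By Chebyshev's inequality, $\Prob(v^\top y_\infty\ge t\mid B)\ge1/2$ for large $t$, and so
$$\gamma\log\Prob(v^\top y_\infty\ge t)\ge-\tau-\log2\ge-(1+\delta)\kappa_pt^\beta-2.$$
This estimate is uniform in $\gamma\le1/2$, because then $\sigma^2\le1/2$ and Lemma~\ref{lem:ring} allows $\gamma$ to vary with $t$. We conclude by letting $\delta\to0$.
\end{IEEEproof}

\begin{remark}[Origin of the exponents]
A silence of rescaled duration $\tau$ has probability about $\exp(-\tau/\gamma)$. It creates errors of order $\sqrt\tau$ on about $\sqrt\tau$ nodes. The largest error is then of order $\tau^{1/2}$ and the Euclidean norm is of order $\tau^{3/4}$, which explains the exponents $2$ and $4/3$. The range $p\le2$ is the natural one: for $p>2$, Proposition~\ref{prop:basic} shows that even the variance of $v^\top y_\infty$ is unbounded over rings and vectors with $\|v\|_p\le1$.
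\end{remark}

\subsection{The largest oscillation in a large network}

On a long ring, a typical sample already contains a link that has been silent for about $n\log n$ steps. The constant $\kappa_1$ is therefore visible in the typical behavior of the algorithm.

\begin{corollary}[Largest node error]\label{cor:max}
Fix $\gamma\le1/2$ and let $t_n=2\sqrt{(\gamma/\pi)\log n}$. For every $\delta>0$,
$$\sup\Prob\big(\|y_\infty\|_\infty\ge(1+\delta)\rho\,t_n\big)\to0\qquad\text{as }n\to\infty,$$
where the supremum is over networks with $n$ nodes. On $\mathcal R_n$, the ratio $\|y_\infty\|_\infty/t_n$ converges to $1$ in probability.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:sharp}, the supremum is at most $2n\,U_1((1+\delta)t_n,\gamma)=n^{1-(1+\delta)^2+o(1)}$.

For the lower bound on $\mathcal R_n$, let $\delta\in(0,1)$ and $k=\lfloor(1-\delta)(n-1)\log n\rfloor$. Let $X$ count the edges missing from $\theta(0),\dots,\theta(k-1)$. Then $\Exp[X]\ge n^\delta$ by Lemma~\ref{lem:ring}. Also $\Var X\le\Exp[X]$, because $(1-2/n)^k\le(1-1/n)^{2k}$. Hence $X/\Exp[X]\to1$ in probability.

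Let $X'$ count the missing edges $(i,j)$ for which $(y_\infty)_j<(1-\delta)t_n$. By Lemma~\ref{lem:ring}, conditionally on $B$, the entry $(y_\infty)_1$ has bounded variance and mean at least $(\sqrt{1-\delta}-o(1))t_n$. Chebyshev's inequality and rotational symmetry give $\Exp[X']=o(\Exp[X])$. Thus $X>X'$ with probability tending to one, and on this event $\|y_\infty\|_\infty\ge(1-\delta)t_n$.
\end{IEEEproof}

\section{Concluding remarks}\label{sec:end}

Poor connectivity can make gossip localization slow, but the steady-state error of each node is controlled by the gain and the largest residual alone. Time-averaging, as in~\cite{RFTI}, removes this error in the limit, and our results quantify what is lost by omitting it.

Two questions remain open. First, for $\gamma>1/2$ our upper and lower constants differ. In this range each step of the dual process reverses the order of two entries, which a potential built on sorted values cannot detect. We do not know whether rings remain extremal. Second, our bounds depend on the residuals only through their maximum, and finer bounds may hold when large residuals are confined to a few edges.

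\appendices
\section{Proof of Theorem~\ref{thm:comp}}\label{app:comp}

We first express $\Phi_\tau$ through level sets. Let $N_v(z)$ be the number of entries of $v$ larger than $z$ if $z>0$, and the number of entries smaller than $z$ if $z<0$. By~\eqref{eq:profile},
$$H_m(\tau):=\sum_{l=1}^mh_l(\tau)=\int_0^\tau\erf\Big(\frac m{2\sqrt s}\Big)ds.$$
Writing each sorted entry as the integral of an indicator function, we obtain
\begin{equation}\label{eq:layer}
\Phi_\tau(v)=\int_\R H_{N_v(z)}(\tau)\,dz,\qquad\partial_\tau\Phi_\tau(v)=\int_\R\erf\Big(\frac{N_v(z)}{2\sqrt\tau}\Big)dz.
\end{equation}
The numbers $h_m=h_m(\tau)$ are positive and decreasing. More precisely, for $m\ge1$, Jensen's inequality gives
\begin{equation}\label{eq:gap}
h_m-h_{m+1}=\int_0^1\!\!\int_0^1\erfc\Big(\frac{m-1+s+s'}{2\sqrt\tau}\Big)ds\,ds'\ge\erfc\Big(\frac m{2\sqrt\tau}\Big).
\end{equation}

\begin{lemma}[Decrease in one step]\label{lem:step}
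If $e$ has endpoints $i,j$ with $v_i\ge v_j$, then for every $\tau>0$
$$\Phi_\tau(v)-\Phi_\tau(Q_ev)\ge\mu\int_{v_j}^{v_i}\erfc\Big(\frac{N_v(z)}{2\sqrt\tau}\Big)dz.$$
\end{lemma}
\begin{IEEEproof}
Let $d=v_i-v_j$, which we may assume positive, and let $N=N_v$. Up to a transposition, $Q_e$ replaces $(v_i,v_j)$ by $(v_i-\mu d,v_j+\mu d)$. The intervals $J^+=(v_i-\mu d,v_i)$ and $J^-=(v_j,v_j+\mu d)$ are disjoint, since $\mu\le1/2$. Each level in $J^+$ is crossed downwards by one entry, and each level in $J^-$ is crossed upwards by one entry. Almost every other level is unaffected. By~\eqref{eq:layer},
$$\Phi_\tau(v)-\Phi_\tau(Q_ev)=\int_{J^+}\alpha^+(z)\,dz-\int_{J^-}\alpha^-(z)\,dz,$$
where
$$\big(\alpha^+(z),\alpha^-(z)\big)=\begin{cases}(h_{N(z)},\;h_{N(z)+1})&\text{if }z>0,\\(-h_{N(z)+1},\;-h_{N(z)})&\text{if }z<0.\end{cases}$$
These functions are defined on all of $(v_j,v_i)\setminus\{0\}$, where $N\ge1$. They are nondecreasing, because $N$ is nondecreasing for $z<0$ and nonincreasing for $z>0$, and because they have the sign of $z$.

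The intervals $J^+$ and $J^-$ are the top and bottom fractions $\mu$ of $(v_j,v_i)$. By monotonicity,
$$\int_{J^+}\alpha^+-\int_{J^-}\alpha^-\ge\mu\int_{v_j}^{v_i}(\alpha^+-\alpha^-)=\mu\int_{v_j}^{v_i}\big(h_{N(z)}-h_{N(z)+1}\big)dz.$$
The claim follows from~\eqref{eq:gap}.
\end{IEEEproof}

We now define
$$W(v)=\Exp[\exp\Phi_T(v)],\qquad F(v)=\exp(K\Psi(v))\,W(v).$$
We have $1\le F(v)<\infty$, because $0\le\Phi_\tau(v)\le\zeta_\tau(0)\|v\|_1=O(\sqrt\tau)$ and $\Psi(v)$ is finite by~\eqref{eq:energy}. The next lemma bounds the effect of one step by an affine function of $sa_e$. The linear part will cancel on average by the normal equations.

\begin{lemma}[Affine majorant]\label{lem:affine}
For every $v\in\R^\V$ there exists $g\in\R^\V$ such that, for all $e\in\E$ and $s\in[-1,1]$,
\begin{equation}\label{eq:affine}
\exp(s\mu\,a_e^\top v)\,\frac{F(Q_ev)}{F(v)}\le1+s\,a_e^\top g.
\end{equation}
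\end{lemma}
\begin{IEEEproof}
Let $\vartheta=(1-\varepsilon)/\mu$, and let $\nu$ be the probability measure on $(0,\infty)$ with density $\vartheta\exp(\Phi_\tau(v)-\vartheta\tau)/W(v)$. The function $\exp(\Phi_\tau(v)-\vartheta\tau)$ tends to $1$ at zero and to $0$ at infinity. Its derivative therefore has a negative integral, which implies
\begin{equation}\label{eq:parts}
\int\partial_\tau\Phi_\tau(v)\,\nu(d\tau)\le\vartheta.
\end{equation}
We set
$$G(z)=\mu\int\erf\Big(\frac{N_v(z)}{2\sqrt\tau}\Big)\nu(d\tau),\qquad g_i=\int_{-\infty}^{v_i}G(z)\,dz.$$
Then $0\le G\le\mu$, and $\int_\R G\le1-\varepsilon$ by~\eqref{eq:layer} and~\eqref{eq:parts}.

Inequality~\eqref{eq:affine} is unchanged when $a_e$ and $s$ both change sign, so we may assume $a_e=\be_i-\be_j$ with $v_i\ge v_j$. Let $D=\mu(v_i-v_j)$ and $u=\min\{D,1-\varepsilon\}$. The bounds on $G$ and the definition of $\Psi$ give
\begin{equation}\label{eq:two}
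0\le g_i-g_j\le u,\qquad\Psi(Q_ev)\le\Psi(v)-\varphi(D).
\end{equation}
The left side of~\eqref{eq:affine} is convex in $s$ and the right side is affine, so it suffices to consider $s=\pm1$.

\emph{Case $s=1$.} Let
$$\xi_\tau=\mu\int_{v_j}^{v_i}\erf\Big(\frac{N_v(z)}{2\sqrt\tau}\Big)dz\in[0,D],$$
so that $\int\xi_\tau\,\nu(d\tau)=g_i-g_j$. Lemma~\ref{lem:step} says that $D+\Phi_\tau(Q_ev)-\Phi_\tau(v)\le\xi_\tau$. Since $\xi-\log(1+\xi)\le\varphi(\xi)\le\varphi(D)$ for $\xi\in[0,D]$, we get
$$\exp(D)\frac{W(Q_ev)}{W(v)}\le\int\exp(\xi_\tau)\,\nu(d\tau)\le\exp(\varphi(D))\,(1+g_i-g_j).$$
Together with~\eqref{eq:two} and $K\ge1$, this proves~\eqref{eq:affine}.

\emph{Case $s=-1$.} Lemma~\ref{lem:step} implies $W(Q_ev)\le W(v)$. By~\eqref{eq:two}, the left side of~\eqref{eq:affine} is then at most $\exp(-D-K\varphi(D))\le\exp(-u-Ku^2)$. On the other hand,
$$-\log(1-u)=u+u^2\sum_{l\ge0}\frac{u^l}{l+2}\le u+u^2\Big(\frac12+\log\frac1{1-u}\Big)\le u+Ku^2.$$
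Hence the left side is at most $1-u\le1-(g_i-g_j)$.
\end{IEEEproof}

To finish, we take $s=r_e/\rho$ in~\eqref{eq:affine} and average over $e$. The vector $g$ does not depend on $e$, so $\sum_ew_er_ea_e^\top g=0$ by~\eqref{eq:normal}. Since $\mu/\rho=\gamma/\bar\rho$, we obtain
$$\sum_ew_e\exp\big(\gamma r_ea_e^\top v/\bar\rho\big)F(Q_ev)\le F(v)\qquad\text{for all }v.$$
By~\eqref{eq:dual}, the process $\exp(v^\top y(k)/\bar\rho)\,F(v(k))$ is a supermartingale. As $F\ge1$, it follows that $\Exp[\exp(v^\top y(k)/\bar\rho)]\le F(v)$. Fatou's lemma extends this bound to $y_\infty$, and Theorem~\ref{thm:comp} is proved.

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

Let $\tilde v$ be the step function equal to $v^+_{[m]}$ on $(m-1,m)$ and to $v^-_{[m]}$ on $(-m,1-m)$ for $m\le n$, and to zero elsewhere. Then $\Phi_\tau(v)=\int_\R\zeta_\tau\tilde v$ and $\|\tilde v\|_{L^p}=\|v\|_p$. The scaling $\zeta_\tau(z)=\sqrt\tau\,\zeta_1(z/\sqrt\tau)$ gives $\|\zeta_\tau\|_{L^q}=c_p\tau^{1/\beta}$. The bound on $\Phi_\tau$ is now H\"older's inequality.

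To bound $\Psi$, fix $v\ne0$ and a finite sequence of edges. Let $u^0=\mu v$ and $u^{\ell+1}=Q_{e_\ell}u^\ell$. Let $I_\ell$ be the interval between the values of $u^\ell$ at the endpoints of $e_\ell$, and let $d_\ell$ be its length. We must bound $\mu\sum_\ell\varphi(d_\ell)$. Since $2\gamma(1-\gamma)\ge\mu$, identity~\eqref{eq:energy} gives $\mu\sum_\ell d_\ell^2\le\|\mu v\|_2^2$, which is the first bound.

For the second, let $R=\|\mu v\|_1^{1/2}$. Doubly stochastic matrices do not increase the $1$-norm, so $N_{u^\ell}(z)\le R$ whenever $|z|\ge R$. Summing Lemma~\ref{lem:step} over $\ell$ with $\tau=R^2$, we find
$$\mu\sum_\ell\operatorname{length}\big(I_\ell\setminus[-R,R]\big)\le\frac{\Phi_{R^2}(u^0)}{\erfc(1/2)}\le\frac{c_1R^3}{\erfc(1/2)}\le3R^3.$$
If $I_\ell$ is not contained in $[-3R,3R]$, then at least half of it lies outside $[-R,R]$. The sum of $\mu d_\ell$ over such steps is thus at most $6R^3$.

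For the other steps, let $\psi(z)=z^2$ if $|z|\le3R$, and $\psi(z)=6R|z|-9R^2$ otherwise. This function is convex and satisfies $0\le\psi(z)\le6R|z|$. Consequently, $\sum_i\psi(u_i^\ell)$ is initially at most $6R^3$ and never increases. By~\eqref{eq:energy}, it decreases by at least $\mu d_\ell^2$ whenever $I_\ell\subseteq[-3R,3R]$. The sum of $\mu d_\ell^2$ over these steps is thus at most $6R^3$. Altogether, $\mu\sum_\ell\varphi(d_\ell)\le12R^3$.

\section{Proof of Lemma~\ref{lem:ring}}\label{app:ring}

The first claim follows from $(1-1/n)^k\ge\exp(-k/(n-1))$.

Conditionally on $B$, the edges remain independent. The first $k$ are uniform on the path $\E'=\E\setminus\{(n,1)\}$, and the others are uniform on $\E$. Let $\omega=\gamma/(n-1)<1/2$, and define the deterministic vectors
$$m(j)=0\quad(j\le0),\qquad m(j+1)=m(j)+\omega\sum_{e\in\E'}\big(1-a_e^\top m(j)\big)a_e\quad(j\ge0).$$
Set $f_i(j)=1-m_i(j)+m_{i+1}(j)$ for $1\le i<n$, and $f_0=f_n=0$. Then $m_i(j+1)=m_i(j)+\omega(f_i(j)-f_{i-1}(j))$. For $1\le i<n$, it follows that $f_i(0)=1$ and
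$$f_i(j+1)=(1-2\omega)f_i(j)+\omega f_{i-1}(j)+\omega f_{i+1}(j).$$
Let $S_j$ be the random walk from $0$ whose steps are $+1$ and $-1$ with probability $\omega$ each, and $0$ otherwise. The recursion shows that
\begin{equation}\label{eq:walk}
f_i(j)=\Prob\big(0<i+S_l<n\text{ for all }l\le j\big)\in[0,1].
\end{equation}

Now consider $M_\ell=v^\top y(\ell)+v(\ell)^\top m(k-\ell)$. By~\eqref{eq:dual},
$$M_{\ell+1}-M_\ell=\gamma\big(1-a_{\theta(\ell)}^\top m(k-\ell-1)\big)a_{\theta(\ell)}^\top v(\ell)-v(\ell)^\top\big(m(k-\ell)-m(k-\ell-1)\big).$$
Given $B$ and $\theta(0),\dots,\theta(\ell-1)$, the subtracted term is the mean of the first term. For $\ell<k$ this is the definition of $m$, and for $\ell\ge k$ it follows from $\sum_{e\in\E}a_e=0$. So $M_\ell$ is a martingale under $\Prob(\cdot\mid B)$. Bounding each conditional variance by the second moment of the first term, and using~\eqref{eq:walk} and~\eqref{eq:energy}, we get
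$$\sum_\ell\Exp\big[(M_{\ell+1}-M_\ell)^2\mid B\big]\le\gamma^2\,\Exp\Big[\sum_\ell\big(a_{\theta(\ell)}^\top v(\ell)\big)^2\,\Big|\,B\Big]\le\sigma^2\|v\|_2^2.$$
Since $M_0=v^\top m(k)$ and $M_\ell\to v^\top y_\infty$, we conclude that $\bar y=m(k)$ and that the second claim holds.

By~\eqref{eq:walk}, $\bar y_i$ is nonincreasing in $i$, and $f_i=f_{n-i}$. As $\1^\top\bar y=0$, this symmetry gives $\bar y_{n+1-i}=-\bar y_i$. The third claim follows, and moreover $\bar y_i\ge0$ for $i\le n/2$.

Finally, \eqref{eq:walk} and the reflection principle give $\bar y_j-\bar y_{j+1}=1-f_j(k)\ge2\Prob(S_k>j)$. Hence
$$\bar y_i\ge\sum_{j=i}^{\lfloor n/2\rfloor-1}2\Prob(S_k>j)\qquad\text{for }i\le n/2.$$
The variable $S_k$ has variance $2\tau\to\infty$ and steps bounded by one. By the Lindeberg central limit theorem, $2\Prob(S_k>z\sqrt\tau)\to\erfc(z/2)$ uniformly in $z$. Since $n/\sqrt\tau\to\infty$, Fatou's lemma yields, for each $z\ge0$,
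$$\liminf\tau^{-1/2}\,\bar y_{1+\lfloor z\sqrt\tau\rfloor}\ge\int_z^\infty\erfc(s/2)\,ds=\zeta_1(z).$$
For $q=\infty$, the fourth claim is the case $z=0$. For $q<\infty$, antisymmetry and a second application of Fatou's lemma give
$$\liminf\tau^{-(q+1)/2}\|\bar y\|_q^q\ge2\int_0^\infty\zeta_1(z)^q\,dz=c_p^q.$$
Since $(q+1)/(2q)=1/\beta$, the proof is complete.

\end{document}
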